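# The Worst-Case Gain of Switching Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching portfolio spreads its wealth over sequences of stocks according to a prior fixed in advance. The known bounds charge about $\log(T/l)$ for each of $l$ switches in $T$ days, so they say nothing when the best sequence gains less than that. We ask what can be guaranteed below this threshold, and by which prior. Measure logarithmic wealth against the geometric mean of the stocks, and suppose that some sequence gains $\xi\log(T/l)$ per switch, where $\xi<1$. For two stocks we prove that the best guarantee of any prior is asymptotic to $\log\sec(\pi\xi/2)$ per switch. It is attained by averaging a fixed switching probability on a logarithmic scale. For $N$ stocks we give explicit bounds that agree to leading order as $\xi\to0$ and as $\xi\to1$. We also show that below the threshold Singer's adaptive prior guarantees a vanishing gain per switch, and that no prior guarantees any gain if each sequence pays its own transaction costs.

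## 1 Introduction

We describe a market of $N\ge2$ stocks over $T$ days by positive price relatives $x_i^t$. One unit placed in stock $i$ on day $t$ turns into $x_i^t$ units. A *switching regime* holds a single stock on each day. A *switching portfolio*, introduced by Singer [1], divides its initial wealth among the regimes according to a prior and lets each share follow its regime. Let $G$ be the geometric mean of the total returns of the stocks, which is the Value Line benchmark of Cover [2]. If a strategy turns one unit into $S$ units, we call $\log(S/G)$ its *gain*.

Switching portfolios are usually analyzed by keeping the share of one good regime and discarding the rest. For a regime with $l$ switches this gives up at least about $\log(T/l)$ per switch. Consider, for example, a prescient investor who switches once every 250 days. The analysis promises a positive gain only if she beats the market by a factor of more than 250 in a typical holding period. If she merely doubles her lead each time, it promises nothing.

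Yet the discarded regimes also earn money. How much of the prescient investor's gain must a switching portfolio pick up in this situation, and which prior picks up the most?

The following market turns out to be the hardest one. There are two stocks. Within a period of $n$ days, the ratio of their prices dips and recovers like $|t-t_0|^{\xi}$ around a random day $t_0$, with the dip rounded off at the scale of one day. Switching at $t_0$ gains about $\xi\log n$. However, this gain is spread evenly over all time scales from one day to $n$ days. When $\xi<1$, a prior that does not know $t_0$ collects only a bounded amount.

We determine this amount and show that a simple prior collects it in every market. Suppose that some regime with at most $l$ switches gains $\xi\, l\log(T/l)$, with $\xi<1$, and let $T/l\to\infty$.

- For two stocks, the largest gain that a prior can guarantee is
$$(1+o(1))\; l\,\log\sec(\pi\xi/2).$$
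Singer's first algorithm attains it when its switching probability is averaged log-uniformly.
- For $N$ stocks, the result is sharp to leading order at both ends of the range of $\xi$. In particular, if the regime gains a constant $y$ per switch, the best guarantee per switch is
$$(1+o(1))\,\frac{\pi^2y^2}{4N\log^2(T/l)}.$$
- For fixed $\xi$, Singer's second, adaptive, algorithm guarantees only $o(l)$.

Section 2 gives the definitions and reviews earlier work. Section 3 bounds the gain of every prior, and Section 4 proves the guarantee for the averaged prior. Section 5 treats the adaptive prior and transaction costs. Section 6 lists what remains open.

## 2 Switching priors

Logarithms are natural. Put $z_i^t=\log x_i^t-\frac1N\sum_j\log x_j^t$. A regime $\mathcal Q=(q_1,\dots,q_T)$ has wealth $S(\mathcal Q)=\prod_t x^t_{q_t}$, and $l(\mathcal Q)$ denotes its number of switches. A *prior* is any probability distribution $P$ on regimes that does not depend on the prices. The gains of a regime and of a prior are
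$$\Lambda(\mathcal Q)=\sum_{t=1}^T z^t_{q_t},\qquad \Lambda(P)=\log\sum_{\mathcal Q}P(\mathcal Q)e^{\Lambda(\mathcal Q)} .$$
By Jensen's inequality, $\Lambda(P)\ge0$ in every market if each $q_t$ is uniform under $P$.

The prior $P_\gamma$ starts at a uniformly chosen stock. After each day it moves, with probability $\gamma$, to a uniformly chosen other stock. This is Singer's first algorithm, and the Fixed Share algorithm of Herbster and Warmuth [4]. Expanding $\prod_t\sum_iw_ix_i^t$ shows that constant rebalanced portfolios and Cover's universal portfolio also come from priors, as in [3]. So do switching portfolios that use these as basic strategies.

Write
$$K=\log(T/l).$$
Let $\mathcal M(T,l,\xi)$ be the set of markets in which some regime has $l(\mathcal Q)\le l$ and $\Lambda(\mathcal Q)\ge\xi lK$. We study
$$V(T,l,\xi)=\sup_P\ \inf_{\mathcal M(T,l,\xi)}\Lambda(P).$$
Throughout, $N$ is fixed. Asymptotic statements refer to $T/l\to\infty$ and are uniform in $l\ge1$.

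Keeping one term of the mixture gives, for $\gamma=l/T\le1/2$ and $l(\mathcal Q)\le l$,
$$\Lambda(P_\gamma)\ge\Lambda(\mathcal Q)-lK-(l+1)\log N-2l. \tag{1}$$
Bounds of this type, for many priors, appear in [1, 4, 5, 6, 7]. Koolen and de Rooij [9] give a unified account. As a bound on regret, the term $lK$ cannot be improved, because there are at least $\binom{T-1}{l}$ regimes and the market can ruin all but one. Such bounds give nothing for $\xi\le1$.

Averaging over $\gamma$ is also known [7, 8]. Monteleoni and Jaakkola [8] compare it with the best $\gamma$ in hindsight, which leaves open what that $\gamma$ earns. Regret against drifting portfolios is studied in [10]. Rules triggered by prices can profit from oscillation [11], but they do not in general come from priors. We know of no earlier estimate of the order of $V$ below the threshold.

We will use the function $h$ on stocks given by $h(1)=-1$, $h(2)=1$, and $h(i)=0$ for $i>2$.

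## 3 Hard markets

We first build one dip on $n\ge2$ days. Let $r=1-1/n$, and identify day $s$ with the arc $I_s=[2\pi(s-1)/n,\,2\pi s/n)$. For an angle $\varphi\in[0,2\pi)$, define real numbers $\alpha_s,\beta_s$ by
$$\alpha_s+\mathrm i\beta_s=\frac1{2\pi}\int_{I_s}\frac{1+re^{\mathrm i(\varphi-\theta)}}{1-re^{\mathrm i(\varphi-\theta)}}\,d\theta .$$
These are integrals of the Poisson kernel and its conjugate. Hence $\alpha_s\ge0$, $\sum_s\alpha_s=1$, $\sum_s\beta_s=0$ and $|\beta_s|\le1$. Part (a) of the next lemma adapts Zygmund's proof of the exponential integrability of conjugate functions [12].

**Lemma 1** Let $0<a<\pi/2$.

(a) If $\varphi$ is uniform, then for all $b_1,\dots,b_n\in[-1,1]$,
$$\mathbb E\prod_{s=1}^n e^{ab_s\beta_s}\cos(ab_s)^{\alpha_s}\le1 .$$

(b) For every $\varphi$ there is $s^*\in\{0,\dots,n\}$ such that
$$\sum_{s\le s^*}\beta_s-\sum_{s>s^*}\beta_s\ \ge\ \frac2\pi\log\frac{n\,|1-re^{\mathrm i\varphi}|}{5}.$$

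**Proof** (a) The function
$$F(\zeta)=\sum_s\frac{b_s}{2\pi}\int_{I_s}\frac{1+\zeta e^{-\mathrm i\theta}}{1-\zeta e^{-\mathrm i\theta}}\,d\theta$$
is analytic in the unit disc, and $F(0)$ is real. Apply the mean value property to $e^{-\mathrm iaF}$ on the circle of radius $r$ and take real parts:
$$\mathbb E\Big[e^{a\sum_s b_s\beta_s}\cos\Big(a\sum_s b_s\alpha_s\Big)\Big]=\cos(aF(0))\le1 .$$
Since $\log\cos$ is concave, $\prod_s\cos(ab_s)^{\alpha_s}\le\cos(a\sum_sb_s\alpha_s)$.

(b) Choose $s^*$ so that $\theta^*=2\pi s^*/n$ is within $\pi/n$ of $\varphi$. The conjugate kernel is the derivative of $2\log|1-re^{\mathrm iy}|$ with respect to $y$. The left side of (b) therefore equals
$$2\sum_{s\le s^*}\beta_s=\frac2\pi\log\frac{|1-re^{\mathrm i\varphi}|}{|1-re^{\mathrm i(\varphi-\theta^*)}|}.$$
The denominator is at most $(1+\pi)/n<5/n$. ∎

Joining $l$ independent dips gives a bound for all priors.

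**Theorem 2** Fix $\xi_1<1$. Uniformly in $0<\xi\le\xi_1$,
$$V(T,l,\xi)\le\big(1+O(K^{-1/2})\big)\,\frac{2l}{N}\log\sec\frac{\pi\xi}2 .$$

**Proof** The set $\mathcal M(T,l,\xi)$ is invariant under permutations of the stocks, and $\Lambda(P)$ is concave in $P$. We may therefore assume that $P$ is invariant too. Then $\Lambda(P)\ge0$ in every market.

Let $a=\frac{\pi\xi}2(1+2K^{-1/2})$, which is bounded away from $\pi/2$ for large $K$. Form $l$ blocks of $n=\lfloor T/l\rfloor$ days, and keep prices constant on any remaining days. Give block $j$ an independent uniform angle $\varphi_j$, and put $h_j=(-1)^jh$. On day $s$ of this block, stock $i$ has the price relative
$$e^{ah_j(i)\beta_s}\cos(ah_j(i))^{\alpha_s}. \tag{2}$$
Then $G=(\cos a)^{2l/N}$. By Lemma 1(a) and independence, $\mathbb E\,S(\mathcal Q)\le1$ for every fixed regime. Jensen's inequality gives
$$\mathbb E\,\Lambda(P)\le\frac{2l}N\log\sec a. \tag{3}$$

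Now consider the regime that, in block $j$, holds the stock with $h_j=1$ through day $s^*$ and the stock with $h_j=-1$ afterwards. The latter stock has $h_{j+1}=1$, so the regime switches at most $l$ times. Put $d_j=\log(2/|1-re^{\mathrm i\varphi_j}|)$. By Lemma 1(b), its gain in block $j$ is at least
$$\frac{2a}\pi\Big(\log\frac{2n}5-d_j\Big)-\log\sec a\ \ge\ \frac{2a}\pi\,(K-C-d_j),$$
where $C$ depends only on $\xi_1$.

The $d_j$ are nonnegative with mean $\log2$. So their average is at most $\sqrt K$ with probability at least $1-K^{-1/2}$. On this event, for large $K$, the market belongs to $\mathcal M(T,l,\xi)$. Since $\Lambda(P)\ge0$ always, (3) shows that some market in this event has
$$\Lambda(P)\le(1-K^{-1/2})^{-1}\frac{2l}N\log\sec a.$$
Finally, $\log\sec a=(1+O(K^{-1/2}))\log\sec(\pi\xi/2)$ uniformly in $\xi\le\xi_1$. ∎

The price relatives (2) are bounded: they lie in $[e^{-a}\cos a,\,e^a]$. These markets are hard specifically for priors. For two stocks, the better stock of the day changes at most $3l$ times, and $|z_i^t|\le a$. Holding yesterday's better stock therefore falls short of any regime by at most $8al$. This rule gains $(1-O(1/K))\,\xi lK$ in the market where the prior gains $O(l)$.

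**Corollary 3** For every fixed $\xi>0$, $\ V(T,l,\xi)/(lK)\to\max(\xi-1,0)$.

**Proof** The lower bound follows from (1) and $V\ge0$. For $\xi<1$ the upper bound is Theorem 2. For $\xi\ge1$, take $\xi'<1$ and a market in $\mathcal M(T,l,\xi')$ with good regime $\mathcal Q$. Let $\Delta=(\xi-\xi')lK$. Raise $z^1_{q_1}$ by $\Delta$ and lower each other $z^1_i$ by $\Delta/(N-1)$. The new market is in $\mathcal M(T,l,\xi)$, and $\Lambda(P)$ has risen by at most $\Delta$. Thus $V(T,l,\xi)\le V(T,l,\xi')+\Delta$, and we let $\xi'\to1$. ∎

## 4 Averaged switching portfolios

To prove a guarantee, we tilt the prior $P_\gamma$ near each switch of the good regime. The tilt changes the expected holdings by a wave of width about $1/\gamma$. Integrating these waves over $\log\gamma$ rebuilds the regime, as in Calderón's reproducing formula [14]. The reconstruction must be exact, because any error is multiplied by arbitrary price movements.

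Take a Poisson process of rate one on $\mathbb R$, and label the intervals between its points with independent uniform stocks. Let $\sigma_t$ be the label at time $t$. Then $(\sigma_{\lambda t})_{t=1}^T$ has law $P_\gamma$ with $\gamma=(1-1/N)(1-e^{-\lambda})$. Write $g(\lambda)$ for the gain of this prior.

For $f:\mathbb R\to\mathbb R^N$, put $\langle f,z\rangle=\sum_{t=1}^Tf(t)\cdot z^t$, and let $|\cdot|$ denote the maximum norm. For any probability density $D$ on paths, the Gibbs variational inequality gives
$$g(\lambda)\ge\langle f,z\rangle-\mathbb E[D\log D],\qquad\text{where } f_i(t)=\mathbb E\big[D\,\mathbf 1\{\sigma_{\lambda t}=i\}\big]-\tfrac1N. \tag{4}$$

Our tilt for a switch from stock 1 to stock 2 is based on the Hilbert transform
$$Y=\int_0^\infty\big(h(\sigma_t)-h(\sigma_{-t})\big)\frac{dt}t .$$
The integral converges in $L^1$. Near zero this follows from $\Pr(\sigma_t\ne\sigma_{-t})\le2t$, and near infinity from the exponential decay of covariances. Define
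$$\psi_N(\xi)=\mathbb E\log\mathbb E\big[e^{\xi Y/2}\mid\sigma_0\big].$$

**Lemma 4** Given $\sigma_0$, the variable $Y$ is symmetric, and $\mathbb E e^{u|Y|}<\infty$ for $u<1/2$. Let $0<\xi<1$, $u=\xi/2$, $\omega=\sqrt{1-2/N}$ and $\eta(y)=\log(\pi y/\sin\pi y)$. Then
$$\psi_N(\xi)=\frac2N\Big[\eta(2u)+\eta(u)-\eta(u+\omega u)-\eta(u-\omega u)\Big]+2\omega^2\big[\eta(u)-\eta(\omega u)\big]. \tag{5}$$
In particular, $\psi_2(\xi)=\log\sec(\pi\xi/2)$, and $\psi_N(\xi)\ge\pi^2\xi^2/(4N)$ for all $N$.

**Proof** Let $\tau_1<\tau_2<\cdots$ be the positive Poisson points. Let $H_k$ be the value of $h(\sigma)$ on $(\tau_k,\tau_{k+1})$, and let $H_0=h(\sigma_0)$. By Rényi's representation of uniform order statistics [15], the variables $E_k=k\log(\tau_{k+1}/\tau_k)$ are independent standard exponentials. Moreover,
$$\int_0^{\tau_{n+1}}(h(\sigma_t)-H_0)\frac{dt}t=\sum_{k=1}^n\frac{(H_k-H_0)E_k}k .$$
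Use primes for the negative half-line. Since $\tau_{n+1}/n\to1$ almost surely,
$$Y=\sum_{k\ge1}\frac{(H_k-H_0)E_k-(H'_k-H_0)E'_k}{k}.$$

Given $\sigma_0$, the terms are independent and symmetric. With $s=u/k$, we have
$$\mathbb E\big[e^{s(H_k-H_0)E_k}\mid\sigma_0\big]=
\begin{cases}\dfrac{1-\omega^2s^2}{1-s^2}&\text{if }H_0=0,\\[2ex]
\dfrac{(1+(1+\omega)s)(1+(1-\omega)s)}{(1+s)(1+2s)}&\text{if }H_0=1.\end{cases}$$
Passing to $H_0=-1$, or to the primed term, replaces $s$ by $-s$. The resulting products over $k$ converge for every $|u|<1/2$. Using a slightly larger $|u|$ gives uniform integrability, so they equal $\mathbb E[e^{uY}\mid\sigma_0]$. Euler's formula $\prod_k(1-y^2/k^2)=e^{-\eta(y)}$ now gives (5).

For $N=2$, (5) reads $\eta(2u)-\eta(u)=\log\sec\pi u$. In general, $\eta(y)=\sum_{j\ge1}\zeta(2j)y^{2j}/j$ and $(1+\omega)^{2j}+(1-\omega)^{2j}\le4^j$. Hence (5) is a power series in $u$ with nonnegative coefficients. Its first term is $\pi^2u^2/N$. ∎

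For $N=2$ the secant law of $Y$ is a stationary form of the Stein–Weiss theorem on Hilbert transforms of indicator functions [13].

We need tilts that can be applied at different switches without interfering. The *mirror image* of a path is obtained by reversing time and exchanging stocks 1 and 2. This operation preserves both the law of $\sigma$ and the value of $Y$. A *patch of radius $R$* is a bounded, nonnegative, mirror-invariant function $D$ of $(\sigma_t)_{|t|\le R}$ such that
$$\mathbb E[D\mid\sigma_{-R},\sigma_0,\sigma_R]=1 .$$
By the Markov property, it is also a patch of every larger radius. Its *value* is
$$J_\xi(D)=\tfrac\xi2\,\mathbb E[DY]-\mathbb E[D\log D].$$

**Lemma 5** Let $0<\varepsilon<1$ and $\xi_1<1$. There are $R\ge1$ and $C_0$ such that every $\xi\in(0,\xi_1]$ has a patch of radius $R$ with
$$\|D-1\|_\infty\le C_0\xi\qquad\text{and}\qquad J_\xi(D)\ge(1-\varepsilon)\psi_N(\xi).$$

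**Proof** Let $\mathcal F_R$ be generated by the path on $[-R,R]$, and $\mathcal G_R$ by $\sigma_{-R},\sigma_0,\sigma_R$. For bounded $X$, as $R\to\infty$,
$$\mathbb E[X\mid\mathcal F_R]\to X,\qquad\mathbb E[X\mid\mathcal G_R]\to\mathbb E[X\mid\sigma_0]\qquad\text{in }L^2. \tag{6}$$
The first limit is martingale convergence. For the second, approximate $X$ by a function of a bounded time interval, from which $(\sigma_{-R},\sigma_R)$ becomes independent. Let $Y_b$ be $Y$ clipped to $[-b,b]$, and let $u=\xi/2$. All functions constructed below are mirror-invariant.

*Small $\xi$.* Put $W=\mathbb E[Y_b\mid\mathcal F_R]-\mathbb E[Y_b\mid\mathcal G_R]$. By (6) and the conditional symmetry of $Y$, we can fix $b$ and $R$ so that $\mathbb E(Y-W)^2<\varepsilon\,\mathbb EY^2$. For small $u$, the function $D=1+uW$ is a patch, and
$$J_\xi(D)=\tfrac{u^2}2\big(\mathbb EY^2-\mathbb E(Y-W)^2\big)+O(u^3),\qquad\psi_N(\xi)=\tfrac{u^2}2\,\mathbb EY^2+O(u^4).$$
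This handles all $\xi$ up to some $\xi_0>0$.

*Fixed $\xi\in[\xi_0,\xi_1]$.* Put $Z_b=\mathbb E[e^{uY_b}\mid\sigma_0]\ge1$ and $D_b=e^{uY_b}/Z_b$. By Lemma 4 and dominated convergence,
$$J_\xi(D_b)=u\,\mathbb E[D_b(Y-Y_b)]+\mathbb E\log Z_b\ \to\ \psi_N(\xi)\qquad(b\to\infty).$$
The functions $\mathbb E[D_b\mid\mathcal F_R]/\mathbb E[D_b\mid\mathcal G_R]$ are patches. For fixed $b$ they are uniformly bounded, and by (6) they converge to $D_b$ in probability. Hence some patch has $J_\xi(D)>(1-\varepsilon)\psi_N(\xi)$.

This strict inequality persists for nearby $\xi$, so finitely many patches cover $[\xi_0,\xi_1]$. Take $R$ and $C_0$ large enough for these and for the family $1+uW$. ∎

Switches that lie close together cannot be given disjoint patches. We repair the resulting errors with a cruder tilt.

**Lemma 6** Let $f:\mathbb R\to\mathbb R^N$ be Lipschitz and compactly supported, with $\sum_if_i=0$ and $|f|\le1/(2N)$. Then
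$$g(\lambda)\ge\langle f,z\rangle-\frac{2N^2}\lambda\int\big(\lambda|f|+2|f'|\big)^2dt .$$

**Proof** Put $\mu_i=1/N+f_i$. Start a Markov chain from the uniform distribution, before day 1 and before the support of $f$. Let it jump from $i$ to $j\ne i$ at the bounded rate
$$r_{ij}=\frac{1}{\mu_i}\Big(\frac\lambda{N^2}+\frac{(f_j'-f_i')^+}N\Big).$$
Since $\sum_{i\neq j}(\mu_ir_{ij}-\mu_jr_{ji})=f_j'$, its distribution at time $t$ is $\mu(t)$.

The chain $\sigma_{\lambda t}$ has all rates equal to $r_0=\lambda/N$. The relative entropy of the new chain with respect to it is
$$\int\sum_{i\ne j}\mu_i\Big(r_{ij}\log\frac{r_{ij}}{r_0}-r_{ij}+r_0\Big)dt\ \le\ \int\sum_{i\ne j}\frac{\mu_i(r_{ij}-r_0)^2}{r_0}\,dt .$$
We have $\mu_i(r_{ij}-r_0)=((f_j'-f_i')^+-\lambda f_i)/N$ and $\mu_i\ge1/(2N)$. So each term on the right is at most $(2/\lambda)(\lambda|f|+2|f'|)^2$. Apply (4). ∎

We can now prove the main guarantee.

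**Theorem 7** Fix $\xi_1<1$. Uniformly in $0<\xi\le\xi_1$ and over all markets in $\mathcal M(T,l,\xi)$,
$$\frac1K\int_{l/T}^{1/2}\Lambda(P_\gamma)\,\frac{d\gamma}\gamma\ \ge\ (1-o(1))\;l\,\psi_N(\xi).$$
The same lower bound holds for the gain of the prior $\bar P$ that draws $\gamma$ log-uniformly from $[l/T,1/2]$ and then follows $P_\gamma$.

**Proof** Fix $0<\varepsilon<1/4$ and take the patch $D$ of Lemma 5. Put $L=C_0\xi$ and $\kappa=\mathbb E[D\log D]\ge0$. Constants $C_1,C_2,C_3$ will depend only on $N$, $\varepsilon$ and $\xi_1$. Write $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector.

*Step 1: one switch.* Let $m_i(t)=\mathbb E[(D-1)\mathbf 1\{\sigma_t=i\}]$. The coordinates of $m$ sum to zero. By the definition of a patch, $m(0)=0$ and $m(t)=0$ for $|t|\ge R$. Since $\Pr(\sigma_t\ne\sigma_s)\le|t-s|$, the function $m$ is $L$-Lipschitz.

Mirror invariance shows that $m_1(t)=m_2(-t)$ and that the other coordinates are even. Therefore, for some number $M$,
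$$\int_{\mathbb R}m(t)\frac{dt}t=M(\mathbf e_2-\mathbf e_1),\qquad\mathbb E[DY]=2M.$$
It follows that
$$\xi M-\kappa\ge(1-\varepsilon)\psi_N(\xi),\qquad0<M\le2LR. \tag{7}$$

For $t\ne0$ put $\Phi(t)=\int_1^\infty m(\lambda t)\,d\lambda/\lambda$. This function vanishes outside $[-R,R]$ and satisfies $|\Phi|\le LR$. Away from zero, $|\Phi'(t)|=|m(t)/t|\le L$. At zero it jumps by $M(\mathbf e_2-\mathbf e_1)$. By relabelling, we fix such a triple $D,m,\Phi$ for every ordered pair of distinct stocks.

*Step 2: separated switches.* Let $p$ be a stock-valued step function on $\mathbb R$ with at most $l$ jumps, all at half-integers. For a jump at $s$, let $D^s,m^s,\Phi^s$ be the triple for the ordered pair of stocks involved. Define
$$p_\lambda(t)=M\big(\mathbf e_{p(t)}-\mathbf 1/N\big)-\sum_s\Phi^s(\lambda(t-s)).$$
The jumps cancel, so $p_\lambda$ extends continuously to $\mathbb R$. Call $p$ *$\lambda$-separated* if its jumps are at least $2R/\lambda$ apart. In that case $|p_\lambda|\le3LR$, and $p_\lambda$ is $\lambda L$-Lipschitz.

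For $\lambda$-separated $p$, multiply together the patches $D^s$, each shifted to be centered at time $\lambda s$ of $\sigma$. Their open windows are disjoint. Given the path outside these windows, the factors are independent with mean one. The product is therefore a density, its entropy is at most $l\kappa$, and (4) gives
$$g(\lambda)\ge\Big\langle\sum_sm^s(\lambda(\cdot-s)),\,z\Big\rangle-l\kappa .$$
If $p$ is $\lambda'$-separated and $\lambda'<\lambda''$, integration yields
$$\int_{\lambda'}^{\lambda''}g(\lambda)\frac{d\lambda}\lambda\ \ge\ \langle p_{\lambda''}-p_{\lambda'},z\rangle-l\kappa\log\frac{\lambda''}{\lambda'}. \tag{8}$$

*Step 3: coarsening the regime.* Let $\lambda_k=\varepsilon e^{-kB}$ for $k=0,\dots,n$, where $B$ and $n$ will be chosen so that $\lambda_n=4l/T$. Take a regime with $l(\mathcal Q)\le l$ and $\Lambda(\mathcal Q)\ge\xi lK$. Extend it to a step function $p^0$ that jumps only at the half-integers where $\mathcal Q$ switches.

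Obtain $p^k$ from $p^{k-1}$ as follows. While two consecutive jumps are less than $2R/\lambda_k$ apart, overwrite the segment between them with the stock on its left. The result is $\lambda_k$-separated. Each overwriting removes at least one jump, so there are at most $l$ overwritings *in all stages together*.

Let $\bar q$ interpolate $M(\mathbf e_{p^0(t)}-\mathbf 1/N)$ linearly between integers. Define remainders
$$\rho_1=\bar q-p^1_{\lambda_0},\qquad\rho_k=p^{k-1}_{\lambda_{k-1}}-p^k_{\lambda_{k-1}}\quad(2\le k\le n).$$
Then add $\chi\,p^n_{\lambda_n}$ to $\rho_n$, where $\chi$ equals 1 on $[1,T]$ and falls linearly to zero over a distance $1/\lambda_n$ on each side. Telescoping gives the exact identity
$$M\big(\mathbf e_{q_t}-\mathbf 1/N\big)=\sum_{k=1}^n\Big(p^k_{\lambda_{k-1}}-p^k_{\lambda_k}+\rho_k\Big)(t),\qquad t=1,\dots,T. \tag{9}$$

The coordinates of each $\rho_k$ sum to zero. Let $A_k$ be the measure of its support. For a constant $C_1$ independent of $B$,
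$$|\rho_k|\le C_1\xi,\qquad|\rho_k'|\le C_1\xi\lambda_{k-1},\qquad\sum_k\lambda_kA_k\le C_1l. \tag{10}$$
The first two bounds follow from Step 2 and from $|\bar q|,|\bar q'|\le M$, since $\lambda_0=\varepsilon$ is a constant. For the third, there are three contributions to the supports.

- An overwriting in stage $k$ changes $p_{\lambda_{k-1}}$ only within $R/\lambda_{k-1}$ of the overwritten segment. It contributes at most $4R/\lambda_k$ to $A_k$.
- The function $\bar q$ differs from $p^0_{\lambda_0}$ only within $R/\lambda_0$ of a jump. This contributes at most $2Rl/\lambda_0$ to $A_1$.
- The cutoff $\chi$ contributes at most $T+2/\lambda_n\le6l/\lambda_n$ to $A_n$.

*Step 4: summing over scales.* Fix $B_0$ with $\varepsilon B_0\ge\max(1,2NC_1)$. For large $K$ we can choose $n$ so that $B\in[B_0,2B_0]$. By (10), Lemma 6 applies to $f=\rho_k/(\varepsilon B)$. Apply it for $\lambda\in[\lambda_k,\lambda_{k-1}]$ and integrate against $\varepsilon\,d\lambda/\lambda$. Since $\lambda_{k-1}/\lambda_k\le e^{2B_0}$, this gives
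$$\varepsilon\int_{\lambda_k}^{\lambda_{k-1}}g(\lambda)\frac{d\lambda}\lambda\ \ge\ \langle\rho_k,z\rangle-C_2\,\xi^2\lambda_kA_k .$$
Add (8) for $p^k$ on the same interval, and sum over $k$. Using (9), (10) and $nB\le K$, we obtain
$$(1+\varepsilon)\int_{4l/T}^{\varepsilon}g(\lambda)\frac{d\lambda}\lambda\ \ge\ M\Lambda(\mathcal Q)-lK\kappa-C_3\xi^2l\ \ge\ lK(\xi M-\kappa)-C_3\xi^2l .$$
By (7) and $\psi_N(\xi)\ge\pi^2\xi^2/(4N)$, the right side is at least $(1-2\varepsilon)lK\psi_N(\xi)$ for large $K$, uniformly in $\xi$ and $l$.

For $\lambda\in[4l/T,\varepsilon]$, the corresponding $\gamma$ lies in $[l/T,1/2]$, and
$$\frac{d\gamma}\gamma=\frac{\lambda}{e^\lambda-1}\,\frac{d\lambda}\lambda\ge(1-\varepsilon)\frac{d\lambda}\lambda .$$
Since every $\Lambda(P_\gamma)$ is nonnegative, the left side of the theorem is at least $(1-4\varepsilon)\,l\psi_N(\xi)$. As $\varepsilon$ was arbitrary, the first claim follows. The claim about $\bar P$ follows from Jensen's inequality and $\log(T/(2l))\le K$. ∎

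Theorems 2 and 7 together answer our question.

**Corollary 8** Fix $\xi_1<1$. Uniformly in $0<\xi\le\xi_1$,
$$(1-o(1))\,\psi_N(\xi)\ \le\ \frac{V(T,l,\xi)}l\ \le\ (1+o(1))\,\frac2N\log\sec\frac{\pi\xi}2 .$$
For $N=2$, therefore, $V\sim l\log\sec(\pi\xi/2)$. For every $N$, if also $\xi\to0$, then $V\sim\pi^2\xi^2l/(4N)$. In both cases $\bar P$ is asymptotically optimal among all priors.

Taking $\xi=y/K$ gives the formula for a constant gain per switch stated in the introduction. By (5), both $\psi_N(\xi)$ and $\frac2N\log\sec(\pi\xi/2)$ equal $\frac2N\log\frac1{1-\xi}+O(1)$ as $\xi\to1$.

The prior $\bar P$ does not depend on $\xi$. To remove its dependence on $T$ and $l$, draw $\gamma$ from the density $\log2/(\gamma\log^2\gamma)$ on $(0,1/2]$. For large $K$ this is at least $1/(2K)$ times the density used by $\bar P$. The total guarantee then drops by at most $\log(2K)$.

## 5 Adaptive switching and transaction costs

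The averaged prior succeeds because it includes regimes that switch far more often than the prescient investor. We now show that priors which discourage this behavior fail. The idea is to hide each dip in a small part of its block.

Put $w=\lceil K\rceil$ and $n=\lfloor T/(lw)\rfloor$. Cut the first $lwn$ days into *cells* of $n$ days. Let $\nu(\mathcal Q)$ be the number of cells on which $\mathcal Q$ is not constant.

**Lemma 9** Fix $0<\xi<1$. There is a constant $C$ such that, for large $T/l$, there is a random market in $\mathcal M(T,l,\xi)$ in which every stock ends at its initial price and
$$\mathbb E\,S(\mathcal Q)\le e^{C\nu(\mathcal Q)/w}\qquad\text{for every regime }\mathcal Q.$$

**Proof** Fix $a\in(\pi\xi/2,\pi/2)$ and split the cells into $l$ consecutive groups of $w$. Independently in each group $j$, choose a uniform cell and a uniform angle $\varphi\in[\pi/2,3\pi/2]$. On day $s$ of that cell, give stock $i$ the price relative $e^{a(-1)^jh(i)\beta_s}$. Keep prices constant on all other days.

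Since $\sum_s\beta_s=0$, every stock ends at its initial price. Since $|1-re^{\mathrm i\varphi}|\ge1$, Lemma 1(b) gives, as in Theorem 2, a regime with at most $l$ switches and gain at least $(2a/\pi)\,l\log(n/5)$. This exceeds $\xi lK$ for large $K$, because $\log n=K-O(\log K)$.

A regime that is constant on the chosen cell has return exactly 1 there. Any other regime has expected return at most $2\sec a$ there, by Lemma 1(a). The factor 2 accounts for the restricted angle. Averaging over the cell and multiplying over the groups proves the lemma with $C=2\sec a$. ∎

In Singer's adaptive prior, the holding periods $d_1,d_2,\dots$ are independent, with $\Pr(d>k)=\prod_{j=1}^k\frac{j-1/2}{j}$.

**Theorem 10** Fix $0<\xi<1$. For large $T/l$, there is a market in $\mathcal M(T,l,\xi)$ in which the adaptive prior gains only $O(l/\sqrt K)$.

**Proof** We have $\mathbb E\,y^d=1-\sqrt{1-y}$ for $0\le y\le1$. Also $\Pr(d>k)\le(k+1)^{-1/2}$, so $\mathbb E\min(d/n,1)\le2/\sqrt n$. Put $\theta=w^{-1/2}$ and define $s$ by $1-e^{-s}=16\theta^2/n$. For large $T/l$ we have $sT\le64l$, and
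$$\mathbb E\,e^{\theta\min(d/n,1)-sd}\le\mathbb E\,e^{-sd}+2\theta\,\mathbb E\min(d/n,1)\le1 .$$

Let $X$ be the sum of $\min(d_k/n,1)$ over the holding periods completed before day $T$. Their total length is at most $T$. The maximal inequality for nonnegative supermartingales therefore gives $\Pr(\theta X\ge64l+y)\le e^{-y}$ for $y\ge0$.

Pick one switch in each cell counted by $\nu$, and keep every second one. Consecutive kept switches are at least $n$ days apart, so the periods between them contribute at least 1 to $X$. Hence $\nu\le2+2X$, and
$$\mathbb E\,e^{C\nu/w}\le\frac{e^{2C/w+128Cl/\sqrt w}}{1-2C/\sqrt w}=e^{O(l/\sqrt K)} .$$
By Lemma 9, this bounds the expected wealth of the prior in a random market with $G=1$. Some realization of that market satisfies the bound. ∎

Finally, suppose that each purchase and each sale costs a fraction $c$ of its value. In the accounting analyzed in [1], every regime pays for its own switches, so its wealth becomes $(1-c)^{2l(\mathcal Q)}S(\mathcal Q)$. We omit the opening and closing charges, which are common to all regimes.

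**Theorem 11** Fix $0<c<1$ and $0<\xi<1$, and let $T/l$ be large. For every prior $P$ there is a market in which all stocks end at their initial prices, some regime with at most $l$ switches has wealth at least $(T/l)^{\xi l}$ after costs, and
$$\sum_{\mathcal Q}P(\mathcal Q)\,(1-c)^{2l(\mathcal Q)}S(\mathcal Q)\le1 .$$

**Proof** Apply Lemma 9 with some $\xi'\in(\xi,1)$. Costs lower the gain of the good regime by $O(l)$, which is less than $(\xi'-\xi)lK$ for large $K$. Also $\nu(\mathcal Q)\le l(\mathcal Q)$, and $(1-c)^2e^{C/w}\le1$ for large $K$. Every fixed regime thus has expected wealth at most 1 after costs. So does the mixture, and some realization of the market satisfies the bound. ∎

## 6 Conclusions

The cost $\log(T/l)$ per switch in the classical analysis marks a real threshold for switching portfolios. Above it, keeping a single regime gives the right answer to leading order. Below it, the best prior still gains in proportion to the number of switches, and for two stocks the coefficient is $\log\sec(\pi\xi/2)$. The choice of prior matters in this range: averaging a fixed switching probability is optimal for two stocks, while the guarantee of the adaptive duration model vanishes.

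Three questions remain open. First, for $N\ge3$ and intermediate $\xi$, our two bounds do not coincide. For $N=3$ and $\xi=1/2$ they are about $0.226$ and $0.231$. Second, we have not quantified the error term in Theorem 7, so the formulas are not numerical guarantees for a given horizon. Third, Theorem 11 does not cover an investor who cancels opposite orders of different regimes before trading, and we do not know the best guarantee for such an investor.
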